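\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\sg}{\mathsf{v}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Moments Suffice: a Short Proof of the Diffusion Approximation for Clipped SGD in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marshall, Xiao, Agarwala and Paquette showed that, for least squares with Gaussian data of large intrinsic dimension $d$, the risk of streaming SGD with gradient clipping follows the risk of a diffusion. We give a short, self-contained proof. We track the moments of the iterate against powers of the data covariance, add them with geometric weights, and apply Gronwall's inequality to the sum. No resolvents, contour integrals, nets or Hanson--Wright inequality are needed. The resulting bound saves a factor of $\log d$ and is uniform in the size of the clipping threshold. It implies the original inequality, including its explicit constant, under four side conditions that the original statement omits. We show that the statement is false if any one of them is dropped.
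\end{abstract}

\section{Introduction}

Gradient clipping limits the influence of any one sample on stochastic gradient descent (SGD). Each gradient $z$ is replaced by
\[
\clip_c(z)=\min\{1,c/\|z\|\}\,z .
\]
\citet[Theorem 1]{marshall} described the effect of this rule on high-dimensional least squares. Their theorem compares clipped SGD (C-SGD) with a diffusion, clipped homogenized SGD (C-HSGD), and bounds the gap between the two risk curves by a multiple of $\log(d)d^{-1/2}$. Their criteria for when clipping stabilizes or accelerates training rest on this comparison.

The original proof is long. It follows quadratic forms in the resolvent of the covariance, closes their equations by contour integration, and takes a union bound over a net of the contour. The error caused by clipping is estimated in two four-case computations using the Hanson--Wright inequality. A separate Lyapunov estimate and a bound on the overshoot then remove a stopping time. After fixing the model (Sec.~\ref{sec:setup}), we replace these steps as follows.
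\begin{itemize}[leftmargin=*]
\item We follow the moments $q_j=\inner{\theta-\theta^*}{K^j(\theta-\theta^*)}$, where $K$ is the covariance (Sec.~\ref{sec:hsgd}). In the norm $\sum_j2^{-j}|q_j|$ the shift $j\mapsto j+1$ is bounded, and this makes the moment equations stable (Sec.~\ref{sec:stability}). The triangle inequality takes the place of the net, which is why the logarithm disappears.
\item Clipping the gradient amounts to clipping the scalar residual at a slightly perturbed level. One pointwise comparison and Cauchy--Schwarz bound the resulting error (Lemma~\ref{lem:step}).
\item The equation for $q_0$ already keeps both processes bounded, so the stopping time is removed without a further probabilistic estimate (Lemma~\ref{lem:defect}).
\end{itemize}
Lemma~\ref{lem:stability} and Appendix~\ref{app:proof} make up the whole proof of the $d^{-1/2}$ comparison. Section~\ref{sec:original} and the other two appendices serve only to match the explicit constant of the original statement and to show where that statement needs correction.

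\paragraph{Related work:}
Homogenized SGD and its analysis by resolvents are developed in \citet{ppap} and, for one pass over the data, in \citet{cp}, whose proof \citet{marshall} adapt. Resolvents are also the tool in later work on signSGD \citep{xiao} and adversarial training \citep{sabelli}. \citet{bombari} obtain a deterministic equivalent for a private version of C-SGD with Gaussian label noise. Our outline, which treats both processes as approximate solutions of one stable equation, is that of \citet{notes}. Applying Gronwall's inequality up to an exit time is classical \citep{darling}. The moments are not new either. \citet{yoshida} use them as order parameters and close the hierarchy with the minimal polynomial of $K$. They are the Laurent coefficients of the resolvent statistic, a link exploited by \citet{bodin}. \citet{xu} use weighted moment spaces to prove a limit theorem for SGD on attention models. Our contribution is to show that a single weighted norm, together with elementary estimates on clipping, gives the non-asymptotic theorem.

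\section{Problem setup}
\label{sec:setup}

We work in the model of \citet{marshall}, except that the schedules need not be continuous.

\begin{assumption}\label{ass:data}
The samples $(x_k,y_k)$ are independent copies of $(x,y)$, where $x\sim N(0,K)$ and $y=\inner{x}{\theta^*}+\epsilon$. The noise $\epsilon$ is independent of $x$, with mean $0$, variance $\sigma^2$ and $\|\epsilon\|_{\psi_2}\le\sg$.
\end{assumption}

\begin{assumption}\label{ass:cov}
The operator norm of $K$ is $1$. The intrinsic dimension is then $d=\Tr K\ge1$.
\end{assumption}

\begin{assumption}\label{ass:sched}
The schedules $\eta,c:[0,\infty)\to[0,\infty)$ are measurable, with finite suprema $\bar\eta$ and $\bar c$.
\end{assumption}

From a deterministic $\theta_0$, C-SGD is the recursion
\[
\theta_{k+1}=\theta_k-\frac{\eta(k/d)}{d}\,
\clip_{c(k/d)\sqrt d}\big((\inner{x_{k+1}}{\theta_k}-y_{k+1})\,x_{k+1}\big).
\]
We translate the parameters so that $\theta^*=0$. The residual, the noiseless risk and the distance to optimality are then
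\[
\ell_\theta=\inner{x}{\theta}-\epsilon,\qquad
\Ri(\theta)=\tfrac12\inner{\theta}{K\theta},\qquad
\D(\theta)=\|\theta\|^2 .
\]
We measure the size of a state by $S(\theta)=1+\sg^2+\D(\theta)$. Since $\sigma\le\sg$, we have $2\Ri(\theta)+\sigma^2\le S(\theta)$.

The letter $C$ denotes absolute constants. For $p=1,2$ we write $\|Y\|_{\psi_p}=\inf\{s>0:\E e^{|Y/s|^p}\le2\}$. We use the following facts about these norms \citep[Ch.~2]{vershynin}. First, $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. Second, $\|Y\|_{L^2}$ and $\|Y-\E Y\|_{\psi_1}$ are at most $C\|Y\|_{\psi_1}$. Third, $\|Y\|_{\psi_2}\le C\|Y\|_{L^2}$ when $Y$ is a centered Gaussian.

\section{Clipped homogenized SGD}
\label{sec:hsgd}

Let $z$ be a standard normal variable independent of $\epsilon$. For $r\ge0$ put
\[
\mu_c(r)=\prob\big(|\sqrt r z-\epsilon|\le c\big),\qquad
g_c(r)=\E\big[\clip_c(\sqrt r z-\epsilon)^2\big].
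\]
For $r=2\Ri(\theta)$, the residual $\ell_\theta$ has the law of $\sqrt r z-\epsilon$, and
\begin{equation}\label{eq:stein}
\E[\clip_c(\ell_\theta)\,x]=\mu_c(r)K\theta,\qquad
\E[\clip_c(\ell_\theta)^2]=g_c(r).
\end{equation}
The first identity is Gaussian integration by parts when $r>0$, and both of its sides vanish when $r=0$. In the notation of \citet{marshall}, $\mu_c$ is the descent reduction factor and $g_c=2\nu_c\mathcal P$.

\begin{definition}[C-HSGD]
Let $B$ be a standard Brownian motion. C-HSGD is the solution, started at $\Theta_0=\theta_0$, of
\[
\dif\Theta_t=-\eta(t)\,\mu_{c(t)}(2\Ri(\Theta_t))\,K\Theta_t\,\dif t
+\eta(t)\sqrt{g_{c(t)}(2\Ri(\Theta_t))\,K/d}\;\dif B_t .
\]
\end{definition}
By \eqref{eq:stein} the coefficients are Lipschitz in $\Theta_t$, so the solution exists and is unique.

Fix a number of steps $n\ge1$, and set
\[
T=n/d,\quad \kappa=\max\{\bar\eta,\bar\eta^2\},\quad S_0=S(\theta_0),\quad
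\beta(s)=\min\{s,\ \bar c^2+s/\sqrt d\}.
\]
On a first reading one may replace $\beta(s)$ by $s$ everywhere. C-SGD sees the schedules only at the times $\hat s=\lfloor sd\rfloor/d$, and we record this sampling error as
\[
\omega=(1+\bar\eta)\int_0^T\big(|\eta(s)-\eta(\hat s)|+\bar\eta\,|c(s)-c(\hat s)|\big)\,\dif s .
\]
It vanishes for schedules that are constant on each step $[k/d,(k+1)/d)$. For fixed $T$ and fixed schedules, it is $O(1/d)$ if they have bounded variation and $o(1)$ if they are continuous. As in the original theorem, let
\[
\mathcal E(T)=\exp\left(\int_0^T\frac{6\,\eta(s)^2\sigma\,\dif s}{\sqrt{\Ri(\Theta_s)+\Ri(\theta_{\lfloor sd\rfloor})}}\right),
\]
with the convention $0/0=0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:sched} hold, let C-SGD and C-HSGD be coupled in any way, and put
\[
\delta=\frac{\kappa}{\sqrt d}\Big(S_0\sqrt T+\beta(S_0)\,T\Big)+S_0\,\omega .
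\]
There is an absolute constant $C$ with the following property. If $1\le u\le d$ and $Ce^{C\kappa T}u\delta\le1$, then with probability at least $1-e^{-u}$,
\[
\mathrm{Err}_n:=\max_{0\le k\le n}
\left\|\begin{bmatrix}\Ri(\theta_k)\\ \D(\theta_k)\end{bmatrix}
-\begin{bmatrix}\Ri(\Theta_{k/d})\\ \D(\Theta_{k/d})\end{bmatrix}\right\|
\le Ce^{C\kappa T}\,\mathcal E(T)\,u\delta .
\]
\end{theorem}

For fixed $T$ and schedules of bounded variation, the error is therefore $O(\mathcal E(T)\,u\,d^{-1/2})$. Since $\beta(s)\le s$, the bound does not deteriorate as $\bar c$ grows. The proof is in Appendix~\ref{app:proof}.

\paragraph{The moment equations:}
For $j\ge0$ let $q_j(\theta)=\inner{\theta}{K^j\theta}$ and $\gamma_j=\Tr(K^{j+1})/d$. Then $q_0=\D$ and $q_1=2\Ri$. Because $\|K\|=1$,
\[
0\le q_{j+1}\le q_1\le q_0\qquad\text{and}\qquad 0\le\gamma_j\le1 .
\]
Define
\[
F_j(t,\theta)=-2\eta(t)\,\mu_{c(t)}(q_1(\theta))\,q_{j+1}(\theta)
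+\eta(t)^2\,g_{c(t)}(q_1(\theta))\,\gamma_j .
\]
It\^o's formula gives $\dif q_j(\Theta_t)=F_j(t,\Theta_t)\,\dif t+\dif M_j(t)$, where $M_j$ is a continuous local martingale with
\begin{equation}\label{eq:qv}
\frac{\dif\langle M_j\rangle_t}{\dif t}
=\frac{4\eta(t)^2}{d}\,g_{c(t)}(q_1(\Theta_t))\,q_{2j+1}(\Theta_t)
\le\frac{4\kappa^2S(\Theta_t)^2}{d}.
\end{equation}
We will see that C-SGD satisfies the same equations up to a small defect.

\section{Stability of the moment equations}
\label{sec:stability}

Write $q=(q_j)_{j\ge0}$ and $F=(F_j)_{j\ge0}$, and give sequences the norm
\[
\|a\|_*=\sum_{j\ge0}2^{-j}|a_j| .
\]
The first two terms of $\|q(\theta)-q(\theta')\|_*$ are $|\D(\theta)-\D(\theta')|$ and $|\Ri(\theta)-\Ri(\theta')|$, so this norm controls the error in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:stability}
We have $|F_j(t,\theta)|\le3\kappa S(\theta)$ and $F_0(t,\theta)\le\kappa S(\theta)$. Moreover,
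\begin{align}
\|F(t,\theta)-F(t,\theta')\|_*
&\le\Big(16\kappa+\frac{6\eta(t)^2\sigma}{\sqrt{\Ri(\theta)+\Ri(\theta')}}\Big)\|q(\theta)-q(\theta')\|_*,
\label{eq:space}\\
|F_j(t,\theta)-F_j(s,\theta)|
&\le2(1+\bar\eta)S(\theta)\big(|\eta(t)-\eta(s)|+\bar\eta|c(t)-c(s)|\big).
\label{eq:time}
\end{align}
\end{lemma}

\begin{proof}
Put $r=q_1(\theta)$ and $r'=q_1(\theta')$. The first two bounds follow from $0\le\mu_c\le1$ and $g_c(r)\le r+\sigma^2\le S(\theta)$.

For \eqref{eq:space} we may assume $r\le r'$ and $r'>0$, since the left side vanishes when $r=r'=0$. Comparing densities gives $N(0,r')\ge\sqrt{r/r'}\,N(0,r)$ as measures. The two laws are thus within $1-\sqrt{r/r'}\le1-r/r'$ in total variation, and so
\[
r'\,|\mu_c(r)-\mu_c(r')|\le|r-r'| .
\]
Next, $\sqrt{g_c(r)}=\|\min\{|\sqrt r z-\epsilon|,c\}\|_{L^2}$ is $1$-Lipschitz in $\sqrt r$ and is at most $\sqrt r+\sigma$. Hence
\[
|g_c(r)-g_c(r')|\le|\sqrt r-\sqrt{r'}|\,(\sqrt r+\sqrt{r'}+2\sigma)
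\le\Big(1+\frac{2\sigma}{\sqrt{r+r'}}\Big)|r-r'| .
\]
As $q_{j+1}(\theta')\le r'$, these two estimates give
\[
|F_j(t,\theta)-F_j(t,\theta')|
\le2\kappa\,|q_{j+1}(\theta)-q_{j+1}(\theta')|
+\Big(3\kappa+\frac{2\eta(t)^2\sigma}{\sqrt{r+r'}}\Big)|r-r'| .
\]
Multiply by $2^{-j}$ and sum. Both $\sum_j2^{-j}|q_{j+1}(\theta)-q_{j+1}(\theta')|$ and $|r-r'|$ are at most $2\|q(\theta)-q(\theta')\|_*$, and $8/\sqrt2<6$. This proves \eqref{eq:space}.

For \eqref{eq:time}, changing $\eta$ to $\eta'$ moves $F_j$ by at most $2(1+\bar\eta)S(\theta)|\eta-\eta'|$. For $r>0$ the density of $\sqrt r z-\epsilon$ is at most $(2\pi r)^{-1/2}$, so $r|\mu_c(r)-\mu_{c'}(r)|\le\sqrt r\,|c-c'|$. Since $\sqrt{g_c(r)}$ is $1$-Lipschitz in $c$, we also have $|g_c(r)-g_{c'}(r)|\le2\sqrt{r+\sigma^2}\,|c-c'|$. Both square roots are at most $S(\theta)$, and \eqref{eq:time} follows.
\end{proof}

\section{When does the original statement hold?}
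\label{sec:original}

Theorem 1 of \citet{marshall} concerns independent realizations of the two processes. It asserts that for some $m=m(\sg)>0$ and all $1\le u\le md$, outside an event of probability $e^{-u}$,
\begin{equation}\label{eq:original}
\mathrm{Err}_n\le\mathcal C\,\mathcal E(T)\,u\log(d)\,d^{-1/2}
\quad\text{whenever the right side is below }1 .
\end{equation}
Here $\mathcal C$ depends only on $(\sg,T,\bar c,\bar\eta,\D(\theta_0))$, and the constant $6$ in $\mathcal E$ is left unspecified. The theorem also asserts that $\mathcal C$ may be taken to be
\[
\mathcal C_*=C\sqrt T\,\bar\eta\,\sg^2\Big((1+\D(\theta_0))\,\sg^2+\bar c^2\sqrt T\Big)e^{C\kappa T}.
\]
Consider the following conditions:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\omega\le\bar\eta\sqrt{T/d}$;
\item $\sg\ge1$;
\item $\bar\eta\le1$ or $n\ge d$;
\item $\bar\eta\ge1/d$ or $n\le d^2$.
\end{enumerate}
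The first three are implicit in the original proof, which identifies sums over steps with time integrals, takes $\sg\ge1$ in its Assumption 4, and takes $T\ge1$ in its Lemma 2. Conditions (c) and (d) hold for every $n$ when $1/d\le\bar\eta\le1$.

\begin{corollary}\label{cor:original}
Under Assumptions \ref{ass:data}--\ref{ass:sched} and (a), the bound \eqref{eq:original} holds for every $n$, with $m=1/3$ and with $\mathcal C$ depending only on $(\sg,T,\bar\eta,\D(\theta_0))$. If (b)--(d) also hold, one may take $\mathcal C=\mathcal C_*$. In both cases the factor $\log d$ may be deleted.
\end{corollary}

\begin{proof}
By (a), $\sqrt d\,\delta\le\kappa\sqrt T\,(2S_0+\beta(S_0)\sqrt T)$. Using $\beta(S_0)\le S_0$, we get $Ce^{C\kappa T}\delta\le\mathcal C d^{-1/2}$ with $\mathcal C$ as in the first claim. The other bound on $\beta$ gives
\[
\sqrt d\,\delta\le\max\{1,\bar\eta\}\,\bar\eta\sqrt T\Big(S_0\big(2+\sqrt{T/d}\big)+\bar c^2\sqrt T\Big).
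\]
Now (b) gives $S_0\le2(1+\D(\theta_0))\sg^2$, (c) gives $\max\{1,\bar\eta\}\le e^{\kappa T}$, and (d) gives $\sqrt{T/d}\le e^{\kappa T}$. So we may take $\mathcal C=\mathcal C_*$. Finally, $\mathcal E(T)\ge1$, and $1\le u\le d/3$ forces $\log d\ge1$. The proviso in \eqref{eq:original}, with or without the logarithm, therefore implies the smallness condition of Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}\label{prop:needed}
Without (a), the bound \eqref{eq:original} fails for every choice of the function $\mathcal C$. If any one of (b), (c), (d) is dropped, it fails for $\mathcal C=\mathcal C_*$.
\end{proposition}

The counterexamples are in Appendix~\ref{app:examples}. Theorem~\ref{thm:main} itself requires none of the four conditions.

\section{Conclusion}

The comparison between C-SGD and C-HSGD comes down to the concentration of Gaussian quadratic forms in a single step and the boundedness of the shift in a weighted norm. The argument does not use the boundedness of clipped gradients. It therefore also covers unclipped SGD: take $c\equiv\infty$ and $\beta(s)=s$, and omit the term in $c$ from $\omega$. It does use Gaussian data, notably in \eqref{eq:stein}, where the mean clipped gradient is parallel to $K\theta$. We make no claim about the non-Gaussian variant in Appendix A of \citet{marshall}.

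\appendix

\section{Proof of the main theorem}
\label{app:proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first discard samples of very large norm. Let $\tilde\theta_k$ follow the C-SGD recursion, except that it stays in place whenever $\|x_{k+1}\|^2>8(d+n)$. The eigenvalues $\lambda_i$ of $K$ lie in $[0,1]$, so $\E e^{\|x\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le e^{d/2}$. By Markov's inequality and $u\le d$,
\begin{equation}\label{eq:discard}
\prob\big(\tilde\theta_k\ne\theta_k\text{ for some }k\le n\big)\le ne^{-2n}e^{-3d/2}\le e^{-u}/3 .
\end{equation}
Define the \emph{defect} of a path $(W_t)$ started at $\theta_0$ to be the sequence
\[
Z(t)=q(W_t)-q(\theta_0)-\int_0^tF(s,W_s)\,\dif s .
\]

\begin{lemma}\label{lem:defect}
There is an absolute constant $C_0$ with the following property. Let $u\ge1$, and suppose that $\alpha:=C_0e^{2\kappa T}u\delta\le1$. Then for each of the paths $W_t=\Theta_t$ and $W_t=\tilde\theta_{\lfloor td\rfloor}$,
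\[
\prob\Big(\sup_{t\le T}\|Z(t)\|_*>\alpha\Big)\le e^{-u}/3 .
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:errors}. By it and \eqref{eq:discard}, with probability at least $1-e^{-u}$ both defects are at most $\alpha$ on $[0,T]$ and $\tilde\theta_k=\theta_k$ for all $k\le n$. On this event, subtract the equations of the two paths and apply \eqref{eq:space}. The bounded function $\Delta_t=\|q(\theta_{\lfloor td\rfloor})-q(\Theta_t)\|_*$ then satisfies
\[
\Delta_t\le2\alpha+\int_0^t\Big(16\kappa+\frac{6\eta(s)^2\sigma}{\sqrt{\Ri(\Theta_s)+\Ri(\theta_{\lfloor sd\rfloor})}}\Big)\Delta_s\,\dif s,
\qquad t\le T .
\]
If $\mathcal E(T)=\infty$ there is nothing to prove. Otherwise Gronwall's inequality gives
\[
\mathrm{Err}_n\le\sup_{t\le T}\Delta_t\le2\alpha e^{16\kappa T}\mathcal E(T)=2C_0e^{18\kappa T}\mathcal E(T)\,u\delta ,
\]
which is Theorem~\ref{thm:main}. \qed

\subsection{Bounding the martingales and the bias}
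\label{app:errors}

\begin{lemma}[One step]\label{lem:step}
Fix $\theta$, $t$ and $j$. Let $\theta^+$ be the result of one step of the modified recursion from $\theta$, with parameters $\eta=\eta(t)$ and $c=c(t)$. Put $\xi=d\,(q_j(\theta^+)-q_j(\theta))$ and $S=S(\theta)$. Then
\[
\|\xi\|_{\psi_1}\le C\kappa(1+\kappa T)S
\qquad\text{and}\qquad
|\E\xi-F_j(t,\theta)|\le C\kappa\,\beta(S)/\sqrt d .
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_\theta$ and
\[
\rho=\|x\|/\sqrt d,\qquad h=\rho^2-1,\qquad X=\inner{x}{K^j\theta},\qquad Q=\inner{x}{K^jx}/d .
\]
The clipped gradient is $\clip_{c\sqrt d}(\ell x)=\clip_{c/\rho}(\ell)\,x$. Set
\[
a=\clip_{c/\rho}(\ell)\,\mathbf 1\{\rho^2\le8(1+T)\},\qquad b=\clip_c(\ell).
\]
Then $\theta^+=\theta-\eta ax/d$. Expanding the square, and using \eqref{eq:stein} for $F_j$,
\begin{equation}\label{eq:xi}
\xi=-2\eta\,aX+\eta^2a^2Q,\qquad
F_j(t,\theta)=\E\big[-2\eta\,bX+\eta^2b^2\gamma_j\big].
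\end{equation}
Both $\ell$ and $X$ have $\psi_2$ norm at most $C\sqrt S$. So $\ell X$ and $\ell^2$ have $\psi_1$ and $L^2$ norms at most $CS$. Since $|a|\le|\ell|$ and $Q\le\rho^2$, we have $|\xi|\le2\eta|\ell X|+8\eta^2(1+T)\ell^2$. As $\eta^2T\le\kappa^2T$, the first claim follows.

Suppose the sample is kept. Then $a$ and $b$ have the same sign, and $|b|=\min\{|\ell|,c\}$ lies between $|a|=\min\{|\ell|,c/\rho\}$ and $\rho|a|=\min\{\rho|\ell|,c\}$. Since $|\rho-1|\le|h|$,
\begin{equation}\label{eq:sandwich}
|a-b|\le|a|\,|h|,\qquad |a^2-b^2|\le a^2|h| .
\end{equation}
If the sample is discarded, then $a=0$ and $h\ge1$. In both cases,
\[
|(a-b)X|\le|\ell X|\,|h|,\qquad
|a^2Q-b^2\gamma_j|\le\ell^2\big(|Q-\gamma_j|+|h|\big).
\]
The Gaussian quadratic form $Q$ has mean $\gamma_j$ and variance $2\Tr(K^{2j+2})/d^2\le2/d$. The case $j=0$ gives $\E h^2\le2/d$. By \eqref{eq:xi} and Cauchy--Schwarz,
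\[
|\E\xi-F_j(t,\theta)|\le C\kappa S/\sqrt d .
\]
This is the second claim for the first entry of the minimum defining $\beta$. The other entry is needed only to recover the constant $\mathcal C_*$, and is treated in Appendix~\ref{app:bias}.
\end{proof}

The next lemma is the usual exponential martingale bound.

\begin{lemma}\label{lem:mgale}
Let $M_0=0$ and $A>0$. Suppose that $M$ is either a martingale with $n$ increments, each of conditional $\psi_1$ norm at most $A/\sqrt n$, or a continuous local martingale with $\langle M\rangle_\infty\le A^2$. Then $\|\sup|M|\|_{\psi_1}\le CA$.
\end{lemma}

\begin{proof}
Rescale so that $A=1$. Comparing power series gives $e^w\le1+w+(e^{\sqrt n|w|}-1)/n$. So in the discrete case $\exp(\pm M_k-k/n)$ are supermartingales. In the continuous case $\exp(\pm M_t-\langle M\rangle_t/2)$ are supermartingales. The maximal inequality for nonnegative supermartingales gives $\prob(\sup|M|>s)\le2e^{1-s}$, and integrating this tail proves the claim.
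\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
Let $L=3S_0e^{\kappa T}$ and $\tau=T\wedge\inf\{t:S(W_t)\ge L\}$, so that $S(W_s)<L$ for $s<\tau$. We claim that for every $j$,
\begin{equation}\label{eq:coordinate}
\Big\|\sup_{t\le\tau}|Z_j(t)|\Big\|_{\psi_1}\le Ce^{2\kappa T}\delta .
\end{equation}

For $W_t=\Theta_t$ we have $Z_j=M_j$. By \eqref{eq:qv}, Lemma~\ref{lem:mgale} applies to the stopped martingale with $A=2\kappa L\sqrt{T/d}$. This gives \eqref{eq:coordinate}.

For $W_t=\tilde\theta_{\lfloor td\rfloor}$, let $\xi_i=d\,(q_j(\tilde\theta_{i+1})-q_j(\tilde\theta_i))$, and let $\E_i$ denote expectation given the first $i$ samples. For $t\le\tau$ and $k=\lfloor td\rfloor$,
\begin{align*}
Z_j(t)={}&\frac1d\sum_{i<k}(\xi_i-\E_i\xi_i)
+\frac1d\sum_{i<k}\big(\E_i\xi_i-F_j(i/d,\tilde\theta_i)\big)\\
&+\int_0^{k/d}\big(F_j(\hat s,W_s)-F_j(s,W_s)\big)\,\dif s
-\int_{k/d}^tF_j(s,W_s)\,\dif s .
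\end{align*}
Every step $i<k$ starts from a state with $S<L$. By Lemmas~\ref{lem:step} and~\ref{lem:mgale}, the supremum over $t\le\tau$ of the absolute value of the first term has $\psi_1$ norm at most $C\kappa(1+\kappa T)L\sqrt{T/d}$. By Lemmas~\ref{lem:step} and~\ref{lem:stability}, the other three terms are bounded in absolute value by
\[
C\kappa\beta(L)T/\sqrt d,\qquad 2L\omega,\qquad 3\kappa L/d\le3\kappa L\sqrt{T/d},
\]
respectively. Since $\beta(L)\le(L/S_0)\beta(S_0)$, we again obtain \eqref{eq:coordinate}.

Now sum \eqref{eq:coordinate} with the weights $2^{-j}$. By the triangle inequality, $\sup_{t\le\tau}\|Z(t)\|_*$ has $\psi_1$ norm at most $\alpha/(3u)$, once $C_0$ is large enough. It therefore exceeds $\alpha$ with probability at most $2e^{-3u}\le e^{-u}/3$.

It remains to show that $\tau=T$ outside this event. There $|Z_0(t)|\le\alpha\le S_0$ for $t\le\tau$. Since $F_0\le\kappa S$,
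\[
S(W_t)\le2S_0+\kappa\int_0^tS(W_s)\,\dif s,\qquad t\le\tau .
\]
Gronwall's inequality gives $S(W_\tau)\le2S_0e^{\kappa T}<L$. The path is right-continuous, so $\tau<T$ would force $S(W_\tau)\ge L$. Hence $\tau=T$.
\end{proof}

\section{The bias in terms of the clipping threshold}
\label{app:bias}

We keep the notation of Lemma~\ref{lem:step} and prove its remaining bound,
\begin{equation}\label{eq:refined}
|\E\xi-F_j(t,\theta)|\le C\kappa\big(c^2/\sqrt d+S/d\big).
\end{equation}
Diagonalizing $K$ writes $h$ and $Q-\gamma_j$ as weighted sums of independent centered $\chi^2_1$ variables. Expanding fourth powers shows that both have $L^4$ norm at most $C/\sqrt d$.

\paragraph{Quadratic term:}
If $|h|\le1/2$, then the sample is kept, $a^2\le2c^2$, and \eqref{eq:sandwich} applies. Otherwise $\ell^2\le2\ell^2|h|$. In both cases
\[
|a^2Q-b^2\gamma_j|\le2\big(c^2+\ell^2|h|\big)\big(|Q-\gamma_j|+|h|\big).
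\]
By H\"older's inequality, the expectation is at most $C(c^2/\sqrt d+S/d)$.

\paragraph{Linear term:}
We may assume $r=q_1(\theta)>0$, since otherwise $X=0$. We replace the level $c/\rho$ by one that is independent of $(\ell,X)$. Write $x=K^{1/2}\zeta$ with $\zeta$ standard Gaussian. Let $P$ be the orthogonal projection onto the span of $K^{1/2}\theta$ and $K^{j+1/2}\theta$. Then
\[
\tilde h=\|K^{1/2}(I-P)\zeta\|^2/d-1\qquad\text{and}\qquad\lambda=c\,(1-\tilde h/2)_+
\]
are independent of $(\ell,X)$. The matrix $K-(I-P)K(I-P)$ has rank at most $4$ and norm at most $1$, so $\|h-\tilde h\|_{L^2}\le C/d$. It follows that $|\E\tilde h|+\E\tilde h^2\le C/d$. Using $(\tilde h/2-1)_+\le\tilde h^2$, we get
\[
|\E\lambda-c|\le Cc/d,\qquad \E(\lambda-c)^2\le Cc^2/d .
\]
When $|h|\le1/2$ we have $1/\rho=1-h/2+O(h^2)$. When $|h|>1/2$ we have $|a-\clip_\lambda(\ell)|\le|\ell|\le4|\ell|h^2$. Hence
\[
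|a-\clip_\lambda(\ell)|\le C(c+|\ell|)h^2+c\,|h-\tilde h| ,
\]
and Cauchy--Schwarz gives $\E|(a-\clip_\lambda(\ell))X|\le C(c^2+S)/d$.

The density of $\ell$ is a mixture of normal densities of variance $r$. So the first two derivatives of $s\mapsto\mu_s(r)$ are bounded by $C/\sqrt r$ and $C/r$. By independence, \eqref{eq:stein}, Taylor's formula and $q_{j+1}(\theta)\le r$,
\[
\big|\E[(\clip_\lambda(\ell)-b)X]\big|
=q_{j+1}(\theta)\,\big|\E\mu_\lambda(r)-\mu_c(r)\big|
\le C(c\sqrt r+c^2)/d .
\]
Thus $|\E[(a-b)X]|\le C(c^2+S)/d$. Inserting both estimates in \eqref{eq:xi} proves \eqref{eq:refined}. \qed

\section{Proof of Proposition \ref{prop:needed}}
\label{app:examples}

In all four examples $K=I_d$ with $d$ large, $\epsilon=0$, $c\equiv1$ and $u=1$, and the two processes are independent. Thus $\mathcal E(T)=1$. Unless stated otherwise, $\sg=1$ and $\theta_0$ is the first coordinate vector. We write $z$ for the first coordinate of $x$. Each example violates only the condition named.

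\paragraph{Condition (a):}
Take $n=d$ and $\eta(t)=\frac12\sin^2(\pi dt)$. The arguments of $\mathcal C$ do not depend on $d$, so the right side of \eqref{eq:original} tends to $0$. C-SGD never moves, so $\D(\theta_n)=1$. While $\D(\Theta_t)\le2$ we have $\mu_1\ge1/2$ and $g_1\le\D$, and hence $F_0\le-\eta\D/2$. Up to the time $\D(\Theta_t)$ reaches $2$, the martingale $M_0$ has quadratic variation $O(1/d)$ by \eqref{eq:qv}. Since $\int_0^1\eta=1/4$, we get $\D(\Theta_1)\le e^{-1/8}+o(1)$ with probability tending to $1$.

\paragraph{Condition (b):}
Take $\sg=0$, $n=1$ and $\eta\equiv1$. Then $\mathcal C_*=0$. The law of $\D(\theta_1)$ has no atoms, so $\D(\theta_1)\ne\D(\Theta_{1/d})$ almost surely.

\paragraph{Condition (c):}
Take $n=1$ and $\eta\equiv\sqrt d$. Then $\bar\eta\sqrt T=\kappa T=1$, so $\mathcal C_*$ stays bounded as $d\to\infty$. By \eqref{eq:xi}, $\D(\theta_1)$ converges in law to $1+\min\{z^2,1\}$, whose only atom has mass below $1/3$. By independence, $\D(\theta_1)$ is within $o(1)$ of $\D(\Theta_{1/d})$ with probability at most $1/3+o(1)$. This is less than $1-e^{-1}$.

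\paragraph{Condition (d):}
Take $\eta\equiv1/T$, and let $n\to\infty$ with $d$ and $\theta_0$ fixed. Then $\mathcal C_*\to Ce^C$ for every $\theta_0$. Fix $d$ so large that the limit of the right side of \eqref{eq:original} is below $1$. In the time scale $t/T$, the martingale parts of both processes vanish as $n\to\infty$, and their drifts are Lipschitz and radial. By Gronwall's inequality, the processes converge in probability to inward radial flows run for unit time. At radius $s$, the speeds of these flows are
\[
\E[\clip_{1/\rho}(sz)\,z]\qquad\text{and}\qquad\E[\clip_1(sz)\,z].
\]
As $s\to\infty$ they increase to $\E[|z|/\rho]$ and $\E|z|$. These limits differ: $\rho$ is independent of $z/\rho$, so $\E|z|=\E[|z|/\rho]\,\E\rho$, and $\E\rho<1$. For $\|\theta_0\|$ large enough, the terminal values of $\D$ along the two flows therefore differ by more than $1$. So \eqref{eq:original} fails with probability tending to $1$ as $n\to\infty$. \qed

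\end{document}
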